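# One Series Suffices: A Short Proof of the PAC-Bayes Bound for Diversified Neural Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier ensemble trained on one domain is often used on another. Chu et al. (2022) bound its square-root target risk, under a pruned Jensen-Shannon (PJS) loss, by the empirical source risk, a diversity term, a PAC-Bayes complexity term and the Jensen-Shannon (JS) divergence between the domains. This paper gives a self-contained proof of about one page. The PJS loss is a power series with positive coefficients. Its first term controls the change of domain, and the positivity of all its terms makes its square root convex. The proof needs no auxiliary divergence, no JS triangle inequality, and no assumption on supports or labels. One correction to the published statement is necessary: an expectation is misplaced in its exponential moment term, and we show that the bound is false as printed. We prove it with that term corrected and all other terms unchanged. A short supplement halves the coefficient of the JS term.

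## 1. Introduction

In domain generalization (DG), a learner sees a sample from a source domain $\mathcal P$ and is evaluated on an unseen target domain $\mathcal Q$. Averaging classifiers often helps in this setting. Chu et al. (2022) explain the benefit by a PAC-Bayes bound that rewards diversity among the averaged classifiers. This bound, their Thm. 3.10, is their main theorem and the basis of their Diversified Neural Averaging method.

Most of their proof concerns the passage from $\mathcal P$ to $\mathcal Q$. It defines a pruned divergence and identifies each risk with the divergence between a domain and a measure induced by the classifier. It then compares two induced measures and applies a triangle inequality twice. That inequality rests on the lemma of Endres & Schindelin (2003) which makes $\sqrt{D_{JS}}$ a metric. A separate computation with derivatives shows that the square-root loss is convex.

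We work with one scalar function instead. The PJS loss is $f(t)$, where $t$ is the probability given to the correct class, and the same $f$ generates the JS divergence. Everything that the proof needs to know about either object can be read from

$$f(1-s)=\sum_{k\ge2}\frac{1-2^{1-k}}{k(k-1)}\,s^k .$$

This paper makes three contributions.

1. It derives the main theorem (Thm. 3.5 below) from this series, the triangle inequality for the $L^2$ norm, and the inequalities of Jensen and Markov. Appendix A contains the entire proof.
2. It corrects the exponential moment term of the published statement and shows by a counterexample that a correction is needed (Prop. 3.6).
3. It removes the assumptions of common support and deterministic labels, and finds the best constant for the change of domain (Prop. 3.7).

## 2. Related Work

The closest work is Chu et al. (2022), which contains the only earlier proof that we know of. The loss, the diversity measure and the convexity of the square-root loss are due to them. So is the division of the argument into a change of domain, an ensemble inequality and a sampling bound. We keep that division.

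A second line of work bounds risks under distributional shift. Shui et al. (2020) bound a difference of risks by a multiple of $\sqrt{D_{JS}}$. Taking square roots in such a bound gives only $D_{JS}^{1/4}$. We use the standard device of treating square roots of densities as vectors in $L^2$. It underlies the Hellinger certificates of Weber et al. (2022), and a similar Hellinger change of measure appears in Foster et al. (2021). Comparisons between the JS and Hellinger divergences are classical (Lin, 1991; Sason & Verdú, 2016), and Topsøe (2000) expands the JS divergence in a positive series in a different variable. The convexity of a Euclidean norm of nonnegative convex functions is a textbook rule (Boyd & Vandenberghe, 2004). Our observation is that one expansion supplies both the comparison and the convexity.

The sampling step is not new. It is the usual PAC-Bayes argument (Donsker & Varadhan, 1983; Alquier et al., 2016; Germain et al., 2016), applied to pairs of classifiers as in Lacasse et al. (2006), Masegosa (2020), Masegosa et al. (2020) and Ortega et al. (2021). We include its short proof.

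## 3. Theory

We begin with the loss, continue with ensembles and the main theorem, and then compare with the published result. The proofs for Sect. 3.1 and 3.2 are in Appendix A. Those for Sect. 3.3, which the main theorem does not use, are in Appendix B.

**Problem Formulation** An example $z=(\mathbf x,\mathbf y)$ consists of an input and a one-hot label. A domain is any probability measure on examples. A classifier $h$ maps inputs to probability vectors, and $h^*(z)=\langle h(\mathbf x),\mathbf y\rangle\in[0,1]$ is the probability it gives to the correct class. The hypothesis space $\mathbb H$ is a measurable space of classifiers such that $h^*(z)$ is jointly measurable in $(h,z)$. We write $\hat{\mathcal P}$ for the empirical measure of $n$ i.i.d. draws from $\mathcal P$. Logarithms are natural.

### 3.1. The PJS Loss and the JS Divergence

For $a,b\ge0$ put

$$L(a,b)=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b},\qquad f(t)=L(1,t),$$

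where a term with a zero prefactor is zero. If $p,q$ are the densities of $\mathcal P,\mathcal Q$ with respect to $\lambda=\mathcal P+\mathcal Q$, then by definition

$$2D_{JS}(\mathcal P\|\mathcal Q)=\int L(p,q)\,\mathrm d\lambda .$$

**Definition 3.1** (PJS loss; Chu et al., 2022)**.** The loss of $h$ at $z$ is $\ell_{PJS}(z,h)=f(h^*(z))$. We denote its square root by $g_h(z)$. The risk on a domain $\mu$ is $R_\mu(h)=\mathbb E_\mu[g_h^2]$.

The original definition also carries the indicator of the support of $\mu$. This factor equals one almost surely, so we omit it.

**Lemma 3.2** (series of the PJS loss)**.** *For $s\in[0,1]$,*

$$f(1-s)=\sum_{k\ge2}a_ks^k,\qquad a_k=\frac{1-2^{1-k}}{k(k-1)}>0. \tag{1}$$

*Consequently, on $[0,1]$,*

*(a) $\frac14(1-t)^2\le f(t)\le\log2$;*

*(b) $\sqrt f$ is convex.*

Part (a) handles the change of domain.

**Theorem 3.3** (change of domain)**.** *For all domains $\mathcal P,\mathcal Q$ and every classifier $h$,*

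$$\Big|\sqrt{R_{\mathcal Q}(h)}-\sqrt{R_{\mathcal P}(h)}\Big|\le2\sqrt{2D_{JS}(\mathcal P\|\mathcal Q)}. \tag{2}$$

### 3.2. The ρ-ensemble

A probability measure $\rho$ on $\mathbb H$ defines the ensemble $\boldsymbol\rho=\mathbb E_{h\sim\rho}[h]$. We write $\rho^2=\rho\otimes\rho$. On a domain $\mu$, the diversity of $\rho$ and the risk of a pair of classifiers are

$$\mathbb D_\mu=\mathbb E_\mu[\operatorname{Var}_{h\sim\rho}(g_h)],\qquad T_\mu(h,h')=\mathbb E_\mu[g_hg_{h'}].$$

Part (b) of the lemma relates these quantities to the risk of the ensemble.

**Theorem 3.4** (ensemble inequalities)**.** *For every domain $\mu$ and every $\rho$,*

$$R_\mu(\boldsymbol\rho)\le\mathbb E_\rho[R_\mu(h)]-\mathbb D_\mu=\mathbb E_{\rho^2}[T_\mu]\le\Big(\mathbb E_\rho\sqrt{R_\mu(h)}\Big)^2. \tag{3}$$

Inequalities (2) and (3) immediately give Cor. 3.8 and Cor. 3.9 of Chu et al. Passing from $\mathcal P$ to $\hat{\mathcal P}$ gives the main theorem.

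**Theorem 3.5** (PAC-Bayes bound; Chu et al., Thm. 3.10, with $\Psi$ corrected)**.** *Let $\mathcal P,\mathcal Q$ be any domains, and let $\pi$ be a prior on $\mathbb H$ that does not depend on the sample. Fix $c>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all probability measures $\rho$ on $\mathbb H$,*

$$\sqrt{R_{\mathcal Q}(\boldsymbol\rho)}\le2\sqrt{2D_{JS}(\mathcal P\|\mathcal Q)}+\sqrt{\mathbb E_\rho[R_{\hat{\mathcal P}}(h)]-\mathbb D_{\hat{\mathcal P}}+\frac{2D_{KL}(\rho\|\pi)+\log\frac1\delta+\Psi}{cn}}, \tag{4}$$

*where the constant $\Psi$, which does not depend on $\rho$, is*

$$\Psi=\log\mathbb E_{\pi^2}\mathbb E_{\mathcal P^n}\exp\Big(cn\big(\mathbb E_{\mathcal P}[g_hg_{h'}]-\mathbb E_{\hat{\mathcal P}}[g_hg_{h'}]\big)\Big). \tag{5}$$

### 3.3. Connection with the Published Theorem

**The statement.** Chu et al. assume input densities, identical supports, deterministic labels and $h^*\in(0,1)$. Thm. 3.5 needs none of these. Its conclusion differs from theirs only in (5). They print a product of expectations, $\mathbb E[g_h]\,\mathbb E[g_{h'}]$, where we have $\mathbb E[g_hg_{h'}]$, and they have no parentheses after $cn$.

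The product comes from the last equality in Eq. (42) of their appendix. That equality treats $g_h(z)$ and $g_{h'}(z)$ as uncorrelated, although both are evaluated at the same $z$. Once this step is repaired, their argument also leads to (5). The printed version cannot be proved by any argument.

**Proposition 3.6** (the correction is necessary)**.** *Replace $\Psi$ in (4) by*

$$\Psi_\kappa=\log\mathbb E_{\pi^2}\mathbb E_{\mathcal P^n}\exp\big(cn\,\mathbb E_{\mathcal P}[g_h]\,\mathbb E_{\mathcal P}[g_{h'}]-\kappa\,\mathbb E_{\hat{\mathcal P}}[g_h]\,\mathbb E_{\hat{\mathcal P}}[g_{h'}]\big),$$

*with $\kappa=1$ (as printed) or $\kappa=cn$ (parentheses restored). For every $n$ and $\delta$, there are instances satisfying all the assumptions of Chu et al., and values of $c$, for which the resulting inequality fails with probability arbitrarily close to one.*

The correction leaves their algorithm unaffected, since its objective discards $\Psi$. The corrected term also has the usual size. Hoeffding's lemma (1963) states that $\mathbb Ee^{c(\mathbb EX-X)}\le e^{c^2b^2/8}$ whenever $X\in[0,b]$. Taking $X=g_hg_{h'}$ gives $\Psi/(cn)\le c(\log2)^2/8$.

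**The proof.** The table compares the two arguments, using their numbering in the middle column. The largest saving is in the first row.

| Step | Chu et al. (2022) | This paper |
|---|---|---|
| Change of domain | Pruned divergence and its properties (A.1, A.2), cited JS triangle inequality (A.3), risk identity (A.5), comparison of induced measures (A.7) | First term of (1) and one triangle inequality in $L^2$ |
| Convexity | Second derivative of $\sqrt f$, then the derivative of its numerator (A.10) | Positivity of the coefficients in (1) |
| Sampling | Cited PAC-Bayes theorem (A.15) | The same argument, written out |

**The constant.** At the cost of one calculus exercise, the same approach gives the best constant in (2).

**Proposition 3.7** (optimal change of domain)**.** *Both (2) and (4) hold with $\sqrt{2D_{JS}(\mathcal P\|\mathcal Q)}$ in place of $2\sqrt{2D_{JS}(\mathcal P\|\mathcal Q)}$. No smaller multiple is valid in (2).*

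## 4. Conclusion and Future Works

The corrected bound of Chu et al. follows from one positive power series and three elementary inequalities, and it holds for arbitrary pairs of domains. The proof uses only two properties of the loss: it takes values in $[0,1]$, and its square root is convex in the prediction. Thm. 3.5 therefore holds for every loss with these properties, such as $(1-h^*)^2$. Which of these losses trains the best ensembles is an empirical question that we leave open.

## A. Proofs for Sections 3.1 and 3.2

**Proof of Lemma 3.2** (series of the PJS loss)**.** Integrating the nonnegative series of $-\log(1-s)$ term by term gives, for $s\in[0,1]$,

$$\varphi(s):=s+(1-s)\log(1-s)=\sum_{k\ge2}\frac{s^k}{k(k-1)} .$$

Since $f(t)=t\log t-(1+t)\log\frac{1+t}2$, we have $f(1-s)=\varphi(s)-2\varphi(s/2)$. This is (1).

(a) The series is at least its first term $s^2/4$. It is at most its value at $s=1$, which is $f(0)=\log2$.

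(b) By (1), $\sqrt{f(1-s)}$ is the $\ell^2$ norm of $v(s)=(\sqrt{a_k}\,s^{k/2})_{k\ge2}$. Each coordinate is convex because $k/2\ge1$. Thus for $\theta\in[0,1]$, coordinatewise,

$$0\le v(\theta s+(1-\theta)s')\le\theta v(s)+(1-\theta)v(s').$$

Take norms and apply the triangle inequality. □

**Proof of Theorem 3.3** (change of domain)**.** Let $0\le b\le a$ with $a>0$, and put $t=b/a$. By Lemma 3.2(a),

$$(\sqrt a-\sqrt b)^2=a(1-\sqrt t)^2\le a(1-t)^2\le4af(t)=4L(a,b). \tag{6}$$

The outer expressions are symmetric and vanish at $a=b=0$, so the inequality between them holds for all $a,b\ge0$. In $L^2(\lambda)$ we have $\sqrt{R_{\mathcal P}(h)}=\|g_h\sqrt p\|$ and $\sqrt{R_{\mathcal Q}(h)}=\|g_h\sqrt q\|$. The triangle inequality, $0\le g_h\le1$ and (6) give

$$\big|\|g_h\sqrt q\|-\|g_h\sqrt p\|\big|\le\|g_h(\sqrt q-\sqrt p)\|\le\Big(4\int L(p,q)\,\mathrm d\lambda\Big)^{1/2}=2\sqrt{2D_{JS}(\mathcal P\|\mathcal Q)}. \tag{7}$$

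□

**Proof of Theorem 3.4** (ensemble inequalities)**.** Since $\boldsymbol\rho^*=\mathbb E_\rho[h^*]$, Lemma 3.2(b) and Jensen's inequality give $0\le g_{\boldsymbol\rho}\le\mathbb E_\rho[g_h]$ at every $z$. Hence

$$g_{\boldsymbol\rho}^2\le(\mathbb E_\rho[g_h])^2=\mathbb E_\rho[g_h^2]-\operatorname{Var}_\rho(g_h)=\mathbb E_{\rho^2}[g_hg_{h'}].$$

Integrate over $\mu$. All integrands are bounded, so the expectations commute. The last inequality in (3), which is not needed below, follows from the Cauchy-Schwarz bound $T_\mu(h,h')\le\sqrt{R_\mu(h)R_\mu(h')}$. □

**Proof of Theorem 3.5** (PAC-Bayes bound)**.** Put $F=cn(T_{\mathcal P}-T_{\hat{\mathcal P}})$, a bounded function of the sample and of $(h,h')$. By (5), the random variable $Z=\mathbb E_{\pi^2}[e^F]$ has mean $e^\Psi$. Markov's inequality gives $Z\le e^\Psi/\delta$ with probability at least $1-\delta$. This event does not involve $\rho$. Fix a sample in it.

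If $D_{KL}(\rho\|\pi)=\infty$, there is nothing to prove. Otherwise let $w=\mathrm d\rho^2/\mathrm d\pi^2$, so that $\mathbb E_{\rho^2}[\log w]=2D_{KL}(\rho\|\pi)$. By Jensen's inequality,

$$\mathbb E_{\rho^2}[F]-2D_{KL}(\rho\|\pi)=\mathbb E_{\rho^2}\Big[\log\frac{e^F}w\Big]\le\log\mathbb E_{\rho^2}\Big[\frac{e^F}w\Big]\le\log Z\le\log\frac1\delta+\Psi .$$

Divide by $cn$ and use (3) for $\mathcal P$:

$$R_{\mathcal P}(\boldsymbol\rho)\le\mathbb E_{\rho^2}[T_{\mathcal P}]\le\mathbb E_{\rho^2}[T_{\hat{\mathcal P}}]+\frac{2D_{KL}(\rho\|\pi)+\log\frac1\delta+\Psi}{cn}.$$

By (3) for $\hat{\mathcal P}$, the first term on the right equals $\mathbb E_\rho[R_{\hat{\mathcal P}}(h)]-\mathbb D_{\hat{\mathcal P}}$. Taking square roots and applying (2) to the classifier $\boldsymbol\rho$ proves (4). □

## B. Proofs for Section 3.3

**Proof of Proposition 3.6** (the correction is necessary)**.** Let $\mathcal P=\mathcal Q$ have inputs uniform on $[0,1]$, with the label always the first of two classes. Fix $0<\varepsilon\le1/20$. Let $\mathbb H=\{h\}$, where $g_h=1/2$ for inputs in $[0,\varepsilon]$ and $g_h=\varepsilon$ for all other inputs. Both values are attained with $h^*\in(0,1)$, because $\sqrt f$ is continuous with endpoint values $\sqrt{\log2}>1/2$ and $0$. The assumptions of Chu et al. hold. The JS, KL and diversity terms all vanish.

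Put $m=\mathbb E_{\mathcal P}[g_h]$ and $c=\log(1/\delta)/(n\varepsilon^2)$. For either choice of $\kappa$ we have $\Psi_\kappa\le cn\,m^2$. With probability $(1-\varepsilon)^n$ the sample misses $[0,\varepsilon]$, and then $R_{\hat{\mathcal P}}(h)=\varepsilon^2$. On this event the claimed bound implies $R_{\mathcal P}(h)\le2\varepsilon^2+m^2$. However,

$$R_{\mathcal P}(h)-m^2=\operatorname{Var}_{\mathcal P}(g_h)=\varepsilon(1-\varepsilon)\big(\tfrac12-\varepsilon\big)^2>\frac{\varepsilon}{10}\ge2\varepsilon^2 .$$

The bound therefore fails with probability at least $(1-\varepsilon)^n$, which tends to one as $\varepsilon\to0$. □

**Proof of Proposition 3.7** (optimal change of domain)**.** We first show that

$$G(t):=f(t)-(\log2)(1-\sqrt t)^2\ge0\quad\text{on }[0,1].$$

This is equivalent to a known bound on the binary entropy (Lin, 1991), and we include a proof. We have $G(0)=G(1)=G'(1)=0$ and

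$$2t^{3/2}G''(t)=\frac{2\sqrt t}{1+t}-\log2 .$$

The right side increases from a negative value to a positive one. So $G$ is concave on some interval $[0,t_0]$ and convex on $[t_0,1]$. On the second interval it lies above its tangent at $1$, which is zero. On the first it lies above a chord whose endpoint values are nonnegative. Hence $G\ge0$.

Scaling as in (6) gives $(\log2)(\sqrt a-\sqrt b)^2\le L(a,b)$ for all $a,b\ge0$. Since $g_h^2\le\log2$, it follows that $g_h^2(\sqrt q-\sqrt p)^2\le L(p,q)$. This removes the factor $4$ in (7), and the improvement carries over to (4).

For optimality, take examples $z_0,z_1$ with distinct inputs and a classifier with $h^*(z_0)=1$ and $h^*(z_1)=0$. Let $\mathcal P$ be the point mass at $z_0$, and let $\mathcal Q$ give mass $1-\varepsilon$ to $z_0$ and $\varepsilon$ to $z_1$. Then $R_{\mathcal P}(h)=0$ and $R_{\mathcal Q}(h)=\varepsilon\log2$, while (1) gives

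$$2D_{JS}(\mathcal P\|\mathcal Q)=f(1-\varepsilon)+\varepsilon\log2=\varepsilon\log2+O(\varepsilon^2).$$

The ratio of the left side of (2) to $\sqrt{2D_{JS}(\mathcal P\|\mathcal Q)}$ therefore tends to one as $\varepsilon\to0$. □
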